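# A Short, Self-Contained Proof of the Convergence Rate of C-DIEGO for Distributed, Streaming PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—C-DIEGO, due to Zulqarnain, Gang, and Bajwa, runs Oja's method on a network of $N$ nodes with no coordinator. Its main guarantee is an error of $\mathcal O(1/\sqrt{Nt})$ after $t$ iterations, each using $\mathcal O(T_{mix}\log(Nt))$ consensus rounds. This paper proves that guarantee from first principles with two short lemmas. The first treats exact averaging using only second moments. The second rescales all local iterates to the length of the shortest one, which turns normalization into a projection that cannot increase disagreement. No earlier theorem about Oja's method or consensus is invoked, and all constants are explicit and absolute. Three details of the published statement need correction, and an example shows the necessity of each.**

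***Index Terms*—Consensus averaging, distributed learning, Oja's method, principal component analysis, streaming data**

## I. Introduction

Oja's method [1] estimates the top eigenvector of a covariance matrix from a stream of samples. When $N$ nodes each observe their own stream, one hopes that every node can do as well as a single machine that has seen all $Nt$ samples. The Consensus-DIstributEd Generalized Oja (C-DIEGO) algorithm [2] pursues this goal using only communication between neighbors. According to [2, Theorem 1], logarithmically many mixing times of communication per iteration suffice.

A proof has two tasks. It must analyze Oja's method from a random start under exact averaging. It must also show that consensus errors are not amplified, although each node normalizes its own estimate and the initial correlation with the target is only about $1/\sqrt d$ in dimension $d$. We carry out both tasks with one second-moment estimate.

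### A. Relation to Prior Work

The only proof of the C-DIEGO theorem known to us is the original one. For exact averaging, it quotes a bound from the dissertation [3], which has the form of the centralized bound of Jain et al. [4]. The analysis in [4] views the iterate as a random matrix product applied to a Gaussian vector. It requires a chi-squared tail bound and several moment estimates for the product, including one of fourth order. Recently, Gu et al. [5] gave a simpler centralized analysis that uses only second moments of the updates and needs no eigengap. Their rate is optimal up to logarithmic factors. Their tools are eigenvalue majorization, the von Neumann trace inequality, and tail bounds for Gaussian quadratic forms.

Our Lemma 1 is a streamlined form of the argument in [4]. The product viewpoint, the covariance bound, the recursion for the orthogonal component, and the conditioning on the data all come from there. Splitting each factor into its mean and its fluctuation is used systematically in [6], and the sufficiency of second moments was shown in [5].

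For inexact averaging, [2] compares the local iterates with the exact trajectory using a consensus theorem of Kempe and McSherry [7]. We keep the idea of this comparison but not its proof. The induction in [2, (21)–(23)] omits the normalization step, and it treats corrections computed at the local iterates as if they were computed at the exact iterate. Repairing it with a worst-case Lipschitz constant puts a factor depending on the eigengap into the number of rounds. General perturbation bounds for the noisy power method [8], [9] require the noise to be small relative to the correlation with the target, which brings in the dimension. Our Lemma 2 avoids both losses. Nonexpansive projections are a standard tool in constrained consensus [10], but we have not seen the rescaling that produces one here.

### B. Our Contributions

We give a complete proof of the C-DIEGO theorem that rests on two simplifications.

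1. After division by its expected growth, the Oja product has a diagonal entry with mean one and small variance. Chebyshev's inequality for this single entry replaces the fourth-moment calculation of [4], and no majorization is needed.
2. The algorithm's directions are unchanged if all nodes normalize to any common length. Choosing the shortest current length reduces the growth of disagreement to a one-line inequality.

Beyond linear algebra, we use only the inequalities of Markov and Chebyshev, the maximum of the Gaussian density, and the fact that projection onto a ball does not increase distances. The assumptions, step sizes, and dependence on all parameters are those of [2], subject to the three necessary corrections in Remark 1.

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\preceq$ for the semidefinite order. For a random vector or scalar, $\|\mathbf u\|_{L^2}=(\mathbb E\|\mathbf u\|^2)^{1/2}$. The index $s$ runs over iterations, and $t$ is the iteration at which the error is measured.

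Sec. II fixes the model, and Sec. III derives the theorem from two lemmas. Sec. IV justifies the corrections and is not needed for the proof. Sec. V concludes, and Appendices A and B prove the lemmas.

## II. Problem Formulation

At iteration $s$, node $i\in\{1,\dots,N\}$ observes $\mathbf x_{i,s}\in\mathbb R^d$. The samples are independent and identically distributed, with mean zero and covariance $\mathbf\Sigma$. The eigenvalues of $\mathbf\Sigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$. Let $\Lambda=\lambda_1-\lambda_2$, and let $\mathbf q_1$ be a unit eigenvector for $\lambda_1$. With $\mathbf X_{i,s}=\mathbf x_{i,s}\mathbf x_{i,s}^T$, the assumptions are:

- **A1:** $\|\mathbf X_{i,s}\|_2\le r$ almost surely.
- **A2:** $\|\mathbb E[(\mathbf X_{i,s}-\mathbf\Sigma)^2]\|_2\le v$.

Communication uses a doubly stochastic matrix $\mathbf W$ that respects the network graph. Its mixing time, assumed finite, is

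$$T_{mix}=\min\Big\{k\ge1:\ \max_i\sum_{j=1}^N\Big|[\mathbf W^k]_{ij}-\frac1N\Big|\le\frac12\Big\}.\tag{1}$$

## III. The C-DIEGO Algorithm

All nodes start from one vector $\mathbf v_0$, uniform on the unit sphere and independent of the data. At iteration $s$, node $j$ forms the correction $\mathbf X_{j,s}\mathbf v_{j,s-1}$, and the network applies $\mathbf W$ to these corrections $T_c$ times. Node $i$ divides the result by $N[\mathbf W^{T_c}]_{i1}$, takes a step of size $\alpha_s$, and normalizes. Thus $\mathbf v_{i,s}$ is the unit vector in the direction of

$$\mathbf v_{i,s-1}+\frac{\alpha_s}{N}\sum_{j=1}^Nc_{ij}\mathbf X_{j,s}\mathbf v_{j,s-1},\qquad c_{ij}=\frac{[\mathbf W^{T_c}]_{ij}}{[\mathbf W^{T_c}]_{i1}}.\tag{2}$$

As in the algorithm and proof of [2], the input $T_c$ is the same for all iterations $s\le t$.

### A. Convergence Analysis

**Theorem 1.** *Assume **A1** and **A2**. Let $\eta>1/2$, $\rho\in(0,1]$, and*

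$$\alpha_s=\frac{\eta}{\Lambda(\beta+s)},\qquad\beta=20\max\left(\frac{r\eta}{\Lambda},\ \frac{(v+\lambda_1^2)\eta^2}{\Lambda^2\log(1+\frac{\rho}{100})}\right).$$

*If $T_c\ge T_{mix}\lceil\log_2(3N^2t^4)\rceil$, then with probability at least $1-\rho$,*

$$\max_i\|\mathbf q_1\mathbf q_1^T-\mathbf v_{i,t}\mathbf v_{i,t}^T\|_2\le\sqrt{\frac{128R}{\rho^3}}+\frac{r\eta}{\Lambda\beta\sqrt{Nt}},\tag{3}$$

*where*

$$R=d\Big(\frac\beta t\Big)^{2\eta}+\frac{v\eta^2}{Nt(2\eta-1)\Lambda^2}.$$

For comparison, the bound in [2, Theorem 1], with $\tilde\gamma$ denoting Euler's constant, is

$$\sqrt{\frac{C'\log(1/\rho)}{\rho^3}\left(d\Big(\frac\beta t\Big)^{2\eta}+\frac{v(\beta+1)^2\eta^2}{Nt\beta^2(2\eta-1)\Lambda^2}\right)}+\frac{2r\eta}{t^{3/2}\sqrt N\Lambda}\Big(\frac t\beta+\tilde\gamma\Big).\tag{4}$$

Each term of (3) is at most the corresponding term of (4) whenever $C'\log(1/\rho)\ge128$. Theorem 1 therefore gives (4) with $C'=185$ for all $\rho\le1/2$, and with $C'=128/\log(1/\rho_0)$ for all $\rho\le\rho_0<1$.

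*Remark 1.* The statement in [2] fails if read literally in any of the following three places, as Sec. IV shows.

- (a) The step $\alpha_s$ must multiply the approximate *average* of the corrections, as in (2). The pseudocode in [2] multiplies their approximate sum. Theorem 1 applies to that pseudocode when it is given the steps $\alpha_s/N$.
- (b) The mixing time must use the usual $\ell_1$ distance, as in (1). The notation of [2] indicates the Euclidean distance.
- (c) The factor $\log(1/\rho)$ in (4) cannot be allowed to vanish as $\rho\to1$. The bound (3) holds for every $\rho$.

We now prepare the proof. Put $a=r\eta/(\Lambda\beta)$. The definition of $\beta$, together with $\log(1+x)\le x$ and $\lambda_1\ge\Lambda$, gives

$$\alpha_sr\le a\le\frac1{20},\qquad\beta\ge\frac{2000\,\eta^2(v+\lambda_1^2)}{\rho\Lambda^2}\ge\frac{500}{\rho}.\tag{5}$$

Write $\mathbf v_0=\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is a standard Gaussian vector independent of the data. Let $\mathbf P=\mathbf I-\mathbf q_1\mathbf q_1^T$. Up to scale, exact averaging produces the linear iteration

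$$\mathbf y_0=\mathbf g,\qquad\mathbf y_s=\mathbf M_s\mathbf y_{s-1},\qquad\mathbf M_s=\frac{\mathbf I+\frac{\alpha_s}{N}\sum_j\mathbf X_{j,s}}{1+\alpha_s\lambda_1}.$$

The first lemma says that $\mathbf y_t$ is rarely short and has a small component orthogonal to $\mathbf q_1$.

**Lemma 1.** *With the parameters of Theorem 1,*

$$\mathbb E\|\mathbf P\mathbf y_t\|^2\le2R\qquad\text{and}\qquad\mathbb P(\|\mathbf y_t\|<\rho/4)\le\rho/2.$$

The second says that every node follows $\mathbf y_t$, up to scale.

**Lemma 2.** *Suppose also that $|c_{ij}-1|\le\delta\le t^{-2}$ for all $i,j$. Then there are random positive multiples $\mathbf z_{i,t}$ of $\mathbf v_{i,t}$ such that $\|\mathbf z_{i,t}-\mathbf y_t\|_{L^2}\le10a\delta t^2$ for every $i$.*

*Proof of Theorem 1.* Let $\delta=1/(Nt^4)$, $m=\lceil\log_2(3N/\delta)\rceil$, and $\mathbf J=\mathbf 1\mathbf 1^T/N$. Since $\mathbf W\mathbf J=\mathbf J\mathbf W=\mathbf J^2=\mathbf J$ and $T_c\ge mT_{mix}$,

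$$\mathbf W^{T_c}-\mathbf J=(\mathbf W^{T_{mix}}-\mathbf J)^m\,\mathbf W^{T_c-mT_{mix}}.$$

The maximum absolute row sum is submultiplicative, so $|N[\mathbf W^{T_c}]_{ij}-1|\le N2^{-m}\le\delta/3$. Hence $|c_{ij}-1|\le\frac{2\delta/3}{1-\delta/3}\le\delta$, and Lemma 2 applies.

If $t\le\beta$, then $R\ge1$ and (3) is trivial. We may therefore assume $t>\beta$, so that $\rho t\ge500$ by (5).

For unit vectors $\mathbf u,\mathbf w$, the quantity $\|\mathbf u\mathbf u^T-\mathbf w\mathbf w^T\|_2$ is the distance from $\mathbf u$ to the line spanned by $\mathbf w$. The triangle inequality through $\mathbf y_t/\|\mathbf y_t\|$ thus gives

$$\|\mathbf q_1\mathbf q_1^T-\mathbf v_{i,t}\mathbf v_{i,t}^T\|_2\le\frac{\|\mathbf P\mathbf y_t\|+\|\mathbf z_{i,t}-\mathbf y_t\|}{\|\mathbf y_t\|}.\tag{6}$$

Apply Markov's inequality to $\|\mathbf P\mathbf y_t\|^2$ and to $\sum_i\|\mathbf z_{i,t}-\mathbf y_t\|^2$, allowing failure probability $\rho/4$ for each. By the two lemmas, with probability at least $1-\rho$,

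$$\|\mathbf y_t\|\ge\frac\rho4,\qquad\|\mathbf P\mathbf y_t\|\le\sqrt{\frac{8R}\rho},\qquad\max_i\|\mathbf z_{i,t}-\mathbf y_t\|\le\frac{20a}{t^2\sqrt{\rho N}}.$$

On this event, (6) is at most

$$\sqrt{\frac{128R}{\rho^3}}+\frac{80}{(\rho t)^{3/2}}\cdot\frac a{\sqrt{Nt}}.$$

Since $\rho t\ge500$, this proves (3). ■

## IV. Examples

The following examples justify the three parts of Remark 1.

### A. Summing Instead of Averaging

Suppose the factor $1/N$ is removed from (2). Let $\mathbf x=(\pm2,\pm1)^T$ with independent uniform signs, so that $\mathbf\Sigma=\mathrm{diag}(4,1)$. Take $\mathbf W=\mathbf J$, $\eta=1$, $\rho=1/4$, and $N=t\to\infty$. All nodes agree, and iteration $t$ multiplies their estimate by

$$\begin{pmatrix}1+4N\alpha_t&2\alpha_tS\\2\alpha_tS&1+N\alpha_t\end{pmatrix}$$

before normalizing, where $S$ is a sum of $N$ independent signs. This matrix has norm $\mathcal O(1)$.

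If (4) held at iterations $t-1$ and $t$, then with probability at least $1/2$ both estimates would have second coordinate $\mathcal O(1/t)$. The second row would then force $\alpha_t|S|=\mathcal O(1/t)$, that is, $|S|=\mathcal O(1)$. The probability of this event tends to zero, a contradiction.

### B. Euclidean Mixing Time

On a cycle with $N\ge5$, let each node give weight $1/3$ to itself and to each neighbor. Every row of $\mathbf W^2-\mathbf J$ has squared Euclidean norm $19/81-1/N<1/4$, so the Euclidean mixing time is at most $2$. For fixed $t$ and large $N$, however, $\mathcal O(\log(Nt))$ rounds leave $[\mathbf W^{T_c}]_{i1}=0$ at nodes far from node $1$. The update is then undefined.

### C. Failure Probability Near One

Take $N=1$, $\mathbf x=\pm\mathbf q_1$, $r=1$, $v=0$, and $\eta=1$, and fix $\rho<1$. Up to normalization, $t$ iterations multiply the $\mathbf q_1$ component of $\mathbf g$ by $(\beta+t+1)/(\beta+1)$ and leave the rest unchanged.

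Let $t=\lceil\beta\sqrt d\rceil$ and $d\to\infty$. The squared error converges in law to $(1+\beta^2G^2/(\beta+1)^2)^{-1}\ge(1+G^2)^{-1}$, with $G$ standard normal. The square of (4) converges to $\tau=C'\log(1/\rho)/\rho^3$. Thus (4) would require $\mathbb P(G^2\ge1/\tau-1)\ge1-\rho$. For any fixed $C'$, the left side is exponentially small in $1/(1-\rho)$ as $\rho\to1$, so the requirement fails.

## V. Conclusion

The convergence rate of C-DIEGO follows from second moments once the iterates are suitably scaled. Dividing by $1+\alpha_s\lambda_1$ makes the exact update nearly nonexpansive in mean square. Normalizing to the shortest local length keeps the nodes together. These two choices give the $\mathcal O(1/\sqrt{Nt})$ rate with a number of consensus rounds that depends only on $T_{mix}$, $N$, and $t$.

## Appendix A: Proof of Lemma 1

Define

$$n_s=\beta+s+\frac{\eta\lambda_1}{\Lambda},\qquad\sigma^2=\frac{v\eta^2}{N\Lambda^2},\qquad\kappa_s=1+\frac{2(\eta^2+\sigma^2)}{n_s^2},\qquad K_s=\prod_{k=1}^s\kappa_k.$$

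By (5), $\eta^2+\sigma^2\le\rho\beta/2000$. Since $\sum_{s\ge1}n_s^{-2}\le1/\beta$, we have $K_s\le e^{\rho/1000}\le1+\rho/500$.

*One step.* Note that $\alpha_s/(1+\alpha_s\lambda_1)=\eta/(\Lambda n_s)$. The symmetric matrix $\mathbb E\mathbf M_s$ therefore fixes $\mathbf q_1$, and its other eigenvalues lie in $[0,1-\eta/n_s]$. By **A2** and independence across nodes, $\mathbb E[(\mathbf M_s-\mathbb E\mathbf M_s)^2]\preceq(\sigma^2/n_s^2)\mathbf I$. Consequently,

$$\mathbb E[\mathbf M_s^2]\preceq\kappa_s\mathbf I\qquad\text{and}\qquad\mathbb E[\mathbf y_s\mathbf y_s^T]\preceq K_s\mathbf I.\tag{7}$$

The second bound follows from the first by induction, because $\mathbf M_s$ is symmetric and independent of $\mathbf y_{s-1}$.

*The length of $\mathbf y_t$.* Let $\mathbf B=\mathbf M_t\cdots\mathbf M_1$ and $Z=\mathbf q_1^T\mathbf B\mathbf q_1$. Independence gives $\mathbb EZ=1$, and (7) gives

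$$\mathbb EZ^2\le\mathbb E\|\mathbf B^T\mathbf q_1\|^2=\mathbb E(\mathbf q_1^T\mathbf y_t)^2\le1+\rho/500.$$

By Chebyshev's inequality, $\mathbb P(Z<1/2)\le\rho/125$. Given the data, $\mathbf q_1^T\mathbf y_t$ is Gaussian with standard deviation $\|\mathbf B^T\mathbf q_1\|\ge Z$. When $Z\ge1/2$, its density is at most $2/\sqrt{2\pi}<0.8$. Hence

$$\mathbb P(\|\mathbf y_t\|<\rho/4)\le\mathbb P(|\mathbf q_1^T\mathbf y_t|<\rho/4)\le\rho/125+0.4\rho\le\rho/2.$$

*The orthogonal component.* Let $b_s=\mathbb E\|\mathbf P\mathbf y_s\|^2/K_s$, so that $\mathbb E\|\mathbf y_s\|^2\le K_s(b_s+1)$ by (7). In $\mathbb E\|\mathbf P\mathbf M_s\mathbf y_{s-1}\|^2$, split $\mathbf M_s$ into its mean and its fluctuation. The cross term vanishes, leaving

$$\kappa_sb_s\le\Big(1-\frac\eta{n_s}\Big)^2b_{s-1}+\frac{\sigma^2}{n_s^2}(b_{s-1}+1).$$

By (5), $1-2\eta/n_s\ge1/2$, so the total coefficient of $b_{s-1}$ is at most $\kappa_s(1-2\eta/n_s)$. Therefore

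$$b_s\le\Big(1-\frac{2\eta}{n_s}\Big)b_{s-1}+\frac{\sigma^2}{n_s^2}.$$

This is a classical recursion in stochastic approximation [11], and we solve it directly. With $L=\sigma^2/(2\eta-1)$,

$$\Big(1-\frac{2\eta}{n_s}\Big)\frac L{n_s}+\frac{\sigma^2}{n_s^2}=\frac{L(n_s-1)}{n_s^2}\le\frac L{n_{s+1}}.$$

Also $1-2\eta/n_s\le e^{-2\eta/n_s}\le(n_s/n_{s+1})^{2\eta}$. Induction from $b_0\le d$ now yields

$$b_t\le d\Big(\frac{n_1}{n_{t+1}}\Big)^{2\eta}+\frac L{n_{t+1}}\le\Big(\frac{n_1}\beta\Big)^{2\eta}R.$$

Finally, $\eta\lambda_1/\Lambda\ge\eta>1/2$ and (5) give

$$2\eta\log\frac{n_1}{\beta}\le\frac{2\eta(1+\eta\lambda_1/\Lambda)}{\beta}\le\frac{6(\eta\lambda_1/\Lambda)^2}{\beta}\le0.003.$$

Thus $\mathbb E\|\mathbf P\mathbf y_t\|^2=K_tb_t\le2R$. ■

## Appendix B: Proof of Lemma 2

*Rescaling.* Set $\mathbf z_{i,0}=\mathbf g$, and define

$$\mathbf u_{i,s}=\frac{\mathbf z_{i,s-1}+\frac{\alpha_s}N\sum_jc_{ij}\mathbf X_{j,s}\mathbf z_{j,s-1}}{1+\alpha_s\lambda_1},\qquad\ell_s=\min_k\|\mathbf u_{k,s}\|,\qquad\mathbf z_{i,s}=\ell_s\frac{\mathbf u_{i,s}}{\|\mathbf u_{i,s}\|}.\tag{8}$$

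With $\ell_0=\|\mathbf g\|$, induction shows that $\ell_s>0$ and $\mathbf z_{i,s}=\ell_s\mathbf v_{i,s}$ for all $i$. Indeed, if this holds at $s-1$, then $\mathbf u_{i,s}$ is a positive multiple of the vector (2), which is nonzero because $\alpha_sr(1+\delta)<1$.

Let $D_s=\max_{i,k}\|\mathbf u_{i,s}-\mathbf u_{k,s}\|$, with $D_0=0$. Every $\mathbf u_{i,s}$ has length at least $\ell_s$, so $\mathbf z_{i,s}$ is its projection onto the centered ball of radius $\ell_s$. This projection does not increase distances, and it moves $\mathbf u_{i,s}$ by $\|\mathbf u_{i,s}\|-\min_k\|\mathbf u_{k,s}\|$. Hence

$$\|\mathbf z_{i,s}-\mathbf z_{k,s}\|\le D_s,\qquad\|\mathbf z_{i,s}-\mathbf u_{i,s}\|\le D_s.\tag{9}$$

*The error in one step.* Put

$$\epsilon_s=\frac{\delta\alpha_s}N\sum_j\|\mathbf X_{j,s}\mathbf z_{j,s-1}\|.$$

Replacing every $c_{ij}$ by $1$ in (8) changes $\mathbf u_{i,s}$ by at most $\epsilon_s$ and makes the sum the same at all nodes. By (9),

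$$D_s\le D_{s-1}+2\epsilon_s,\qquad\text{so}\qquad D_s\le2\sum_{k=1}^s\epsilon_k.$$

Next replace every $\mathbf z_{j,s-1}$ in that sum by $\mathbf z_{i,s-1}$. This causes a further change of at most $aD_{s-1}$ and produces $\mathbf M_s\mathbf z_{i,s-1}$. Since $2a\le1$,

$$\|\mathbf z_{i,s}-\mathbf M_s\mathbf z_{i,s-1}\|\le D_s+\epsilon_s+aD_{s-1}\le3\sum_{k=1}^s\epsilon_k.\tag{10}$$

*Accumulation.* Let $\Delta_s=\max_i\|\mathbf z_{i,s}-\mathbf y_s\|_{L^2}$, so that $\Delta_0=0$. The matrix $\mathbf M_s$ is independent of $\mathbf z_{i,s-1}-\mathbf y_{s-1}$, so (7) and (10) give

$$\Delta_s\le\sqrt{\kappa_s}\,\Delta_{s-1}+3\sum_{k=1}^s\|\epsilon_k\|_{L^2}.\tag{11}$$

Each sample sees only one direction of $\mathbf y_{s-1}$, which keeps the dimension out of $\epsilon_s$. Precisely, independence, (7), and **A1** give

$$\mathbb E\|\mathbf X_{j,s}\mathbf y_{s-1}\|^2=\mathbb E\big[\|\mathbf x_{j,s}\|^2(\mathbf x_{j,s}^T\mathbf y_{s-1})^2\big]\le K_{s-1}r^2\le4r^2.$$

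Writing $\mathbf z_{j,s-1}=\mathbf y_{s-1}+(\mathbf z_{j,s-1}-\mathbf y_{s-1})$, we obtain

$$\|\epsilon_s\|_{L^2}\le a\delta(2+\Delta_{s-1}).\tag{12}$$

We now prove $\Delta_s\le10a\delta s^2$ for $s\le t$ by induction. This bound is less than $1$, because $a\le1/20$ and $\delta\le t^{-2}$. If it holds at all indices below $s$, then (12) gives $\|\epsilon_k\|_{L^2}\le3a\delta$ for every $k\le s$. Each of the first $s$ instances of (11) then has additive term at most $9a\delta s$. Unrolling them gives

$$\Delta_s\le9\sqrt{K_s}\,a\delta s^2\le10a\delta s^2.\qquad■$$
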